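\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Lor}{\mathbb L}
\newcommand{\FW}{\mathbb{FW}}
\newcommand{\Far}{\mathcal F}
\newcommand{\Plift}{P_{\mathrm{lift}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Polyhedral Relaxations inside the Second-Order Cone for Bounded Integer Programs: Optimal Size and Face Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second-order cone has small polyhedral approximations, by a theorem of
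Ben-Tal and Nemirovski.  An outer approximation, however, weakens the conic
relaxation of an integer program, and an inner approximation may remove
feasible points.  We show that, for bounded integer points, neither loss is
necessary.  The second-order cone in \(\R^{m+1}\) has a polyhedral subcone that
contains all of its integer points with entries at most \(\Delta\) and has an
extended formulation with \(O(m\log\Delta)\) inequalities.  For \(m\geq2\) and
\(\Delta\geq m^2\), this size is optimal up to a constant factor.  The
construction is randomized; a deterministic version is larger by a factor
\(O(\log\log\Delta)\).  Thus, every pure integer second-order cone program with
rational data and explicit variable bounds has a polynomial-size linear
programming (LP) relaxation contained in its conic relaxation.  This fails once
a single continuous variable is allowed.  For rational semidefinite relaxations
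of binary programs, we deduce that LP identifies, in polynomial time, a face
that contains every feasible binary lift and is contained in every face exposed
by one step of factor-width-two partial facial reduction in any given rational
basis.
\end{abstract}

\section{Introduction}

Conic relaxations of integer programs often fail Slater's condition.  Facial
reduction (FR) repairs this failure by passing to a face of the cone
\cite{borwein}, at the price of an auxiliary conic problem in each step.  For
semidefinite programming (SDP), partial FR lowers the price by assembling the
exposing matrix from small positive semidefinite blocks \cite{permenter}.
Blocks of order two give a second-order cone program (SOCP).

Hu, Smith, and Xu \cite{hsx} showed that, for binary programs, linear
programming (LP) can take the place of such auxiliary problems.  On binary
points, a principal block of order \(k\) takes at most \(2^k\) values.  These
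values generate a polyhedral cone that lies inside the positive semidefinite
cone and loses no binary point.  The argument depends on the coordinates, and
the iteration in \cite{hsx} is designed to retain them.  After a general change
of basis, as in \cite{permenter,ahmadihall}, even a block of order two can take
exponentially many values.  The same is true of a dense second-order cone
constraint in an integer program.

This raises the question of whether integrality alone makes second-order cones
replaceable by small LPs.  Polyhedral approximation \cite{bn} does not answer
it.  An outer approximation of \(\Sym^2_+\) violates some valid inequalities
\(g^TXg\geq0\).  The corresponding hyperplanes then pass through its interior
and expose no face, however small the error.  An inner approximation contains
only finitely many boundary rays of \(\Sym^2_+\), whereas the lift of every
integer point lies on such a ray.  What is needed is a polyhedral subcone that
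meets the boundary in exponentially many prescribed rays and still has a small
description.

We construct such a cone.  Let \(\Lor^{m+1}\) be the second-order cone in
\(\R^{m+1}\).  Our main result gives a rational polyhedral cone \(Q^m_\Delta\),
with an extended formulation of size \(O(m\log\Delta)\), such that
\begin{equation}\label{eq:central}
\Lor^{m+1}\cap\{-\Delta,\ldots,\Delta\}^{m+1}
\subseteq Q^m_\Delta\subseteq\Lor^{m+1}.
\end{equation}
By the left inclusion, substituting \(Q^m_\Delta\) for \(\Lor^{m+1}\) preserves
the bounded integer points.  By the right inclusion, the resulting LP satisfies
every inequality valid for the conic relaxation.  The size has the same order
as that of the Ben-Tal--Nemirovski approximation with accuracy \(1/\Delta\).

The proof reduces \eqref{eq:central} to a question about fractions.  We seek a
short, fixed composition of M\"obius transformations and absolute values that
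sends every fraction with numerator and denominator at most \(\Delta\) to zero.
Each absolute value costs two inequalities.  A fixed schedule for the Euclidean
algorithm has length \(O(\log\Delta\log\log\Delta)\).  To reach
\(O(\log\Delta)\), we alternate random multiplications, which spread out the
numerator, with an expanding map that shrinks the denominator for most
numerators.

\paragraph{Contributions.}
We prove: (i) the inclusions \eqref{eq:central} with size \(O(m\log\Delta)\) by
a randomized construction, and with size \(O(m\log\Delta\log\log\Delta)\) by a
deterministic one, together with a lower bound matching the former for
\(m\geq2\) and \(\Delta\geq m^2\); (ii) that pure integer SOCPs with rational
data and explicit bounds have polynomial-size LP relaxations contained in their
conic relaxations, whereas one continuous variable can force exponential size;
and (iii) that LP matches a step of partial FR for a binary program with
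arbitrary rational blocks of order two.  Item (iii) removes the restriction on
coordinates from the comparison in \cite{hsx} at factor width two.  We make no
claim about dense blocks of higher order.

\paragraph{Related work.}
Ben-Tal and Nemirovski \cite{bn} approximate \(\Lor^{m+1}\) to accuracy
\(\varepsilon\) with \(O(m\log(1/\varepsilon))\) inequalities.  Their
construction is used in mixed-integer conic programming \cite{van,vdhl}, and
Kocuk \cite{kocuk} gave outer approximations with rational data.  Its folding
step was generalized to reflection relations by Kaibel and Pashkovich
\cite{kp}; Lemma~\ref{lem:fold} below is an instance of that technique.

The closest exact result is due to Bogomolov, Fiorini, Maksimenko, and
Pashkovich \cite{bfmp}.  They describe the convex hull of the points
\((i,i^2)\), \(1\leq i\leq\Delta\), with \(O(\log\Delta)\) inequalities; see
\cite{bhardwaj} for a recent use of this hull.  In our setting, it covers the
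fractions with one fixed denominator.  For all denominators together, the best
bound we can derive from earlier work is \(O(\Delta)\), because an \(N\)-gon
inscribed in a circle has a formulation of size \(O(\sqrt N)\) \cite{ksz}.
Integer points of second-order cones have also been studied through group
actions \cite{deloera}, with the different aim of finite generation.  Finally,
no polynomial-size analogue of \eqref{eq:central} holds for positive
semidefinite cones of growing order, by the nonnegative-rank bound in
\cite{fmptw}.

\paragraph{Organization.}
Section~\ref{sec:prel} fixes the terminology.  Section~\ref{sec:cones}
constructs the cones and proves that their size is optimal.
Section~\ref{sec:programs} applies them to integer SOCPs, and
Section~\ref{sec:faces} applies them to face identification.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The real symmetric matrices of order \(p\) form the space \(\Sym^p\), with the
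trace inner product and positive semidefinite cone \(\Sym^p_+\).  The
second-order cone is
\[
\Lor^{m+1}:=\{(u,t)\in\R^m\times\R:\|u\|\leq t\},
\]
where \(\|\cdot\|\) is the Euclidean norm.  For a set \(C\), we write
\(C^\perp\) for the subspace orthogonal to all of its elements and, if \(C\) is
convex, \(\ri(C)\) for its relative interior.  The absolute value of a vector is
taken componentwise, and logarithms have base two.

For \(x\in\R\) and \(S\subseteq\R\), \(\dist(x,S)\) is the distance from \(x\)
to \(S\).  For rational \(x\), \(\den(x)\) is its denominator in lowest terms.
For an integer \(\Delta\geq2\), define
\[
\Far(\Delta):=\{x\in[0,1]\cap\mathbb Q:\den(x)\leq\Delta\}.
\]
This set has at most \(1+\Delta(\Delta+1)/2\leq\Delta^2\) elements.

\subsection{Extended formulations}

An \emph{extended formulation} of a polyhedron \(Q\) is a system of linear
equations and inequalities whose solution set is mapped onto \(Q\) by a linear
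map.  Its \emph{size} is the number of inequalities.  Distinct nonempty faces of
\(Q\) have distinct faces as preimages, and each such preimage is determined by
the inequalities that are tight on it.  Hence a polyhedron with a formulation
of size \(r\) has at most \(2^r\) nonempty faces.  Our lower bounds allow
arbitrary real coefficients.  Running times refer to the Turing model.

\subsection{Binary lifts and partial facial reduction}\label{sec:pfr}

Let \(\emptyset\neq P\subseteq\{0,1\}^n\), and define
\[
v(x):=\begin{pmatrix}1\\x\end{pmatrix},
\qquad
\Plift:=\{v(x)v(x)^T:x\in P\}.
\]
An SDP relaxation of \(P\) is a set \(L\cap\Sym^{n+1}_+\), where \(L\) is an
affine subspace containing \(\Plift\).  Any \(W\in L^\perp\cap\Sym^{n+1}_+\) is
an exposing matrix: the relaxation is contained in the face
\[
F_W:=\{Y\in\Sym^{n+1}_+:\range(Y)\subseteq\ker(W)\}.
\]
Given \(G_1,\ldots,G_s\in\R^{(n+1)\times2}\), partial FR with these blocks
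\cite{permenter} searches for \(W\) in \(L^\perp\cap\mathcal K\), where
\begin{equation}\label{eq:K}
\mathcal K:=\Bigl\{\sum_{i=1}^sG_iZ_iG_i^T:Z_1,\ldots,Z_s\in\Sym^2_+\Bigr\}.
\end{equation}
If the \(G_i\) range over all pairs of unit vectors, then \(\mathcal K\) is the
factor-width-two cone \(\FW_2^{n+1}\).  Following \cite{hsx}, \emph{face
identification} asks for a face containing \(\Plift\); this face may omit other
points of the relaxation.

\section{Polyhedral subcones containing the bounded integer points}
\label{sec:cones}

This section first treats \(\Sym^2_+\).  We associate a polyhedral subcone with
each composition of absolute values and M\"obius transformations, and then
construct short compositions that vanish on \(\Far(\Delta)\).

\subsection{Folding maps and their cones}

For a nonzero vector \(z=(p,q)^T\), let \([z]:=p/q\in\R\cup\{\infty\}\).  A
nonsingular \(2\times2\) matrix \(A\) induces the M\"obius transformation
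\([z]\mapsto[Az]\).  A \emph{fold} is a map
\[
x\longmapsto\beta(|\alpha(x)|),
\]
where \(\alpha\) and \(\beta\) are induced by nonsingular integer matrices \(A\)
and \(B\), and \(|\infty|:=\infty\).  Equivalently, it sends \([z]\) to
\([B|Az|]\).  A \emph{folding map of length \(\ell\)} is a composition of
\(\ell\) specified folds.

Let \(\Phi\) be a folding map whose folds, in order of application, have
matrices \((A_i,B_i)\), \(i=1,\ldots,\ell\).  Define \(Q(\Phi)\) as the set of
\(X_0\in\Sym^2\) for which there exist \(X_i,Z_i\in\Sym^2\) and \(\lambda\in\R\)
satisfying
\begin{equation}\label{eq:system}
\begin{aligned}
(Z_i)_{jj}&=(A_iX_{i-1}A_i^T)_{jj} &&(i=1,\ldots,\ell,\ j=1,2),\\
(Z_i)_{12}&\geq\bigl|(A_iX_{i-1}A_i^T)_{12}\bigr| &&(i=1,\ldots,\ell),\\
X_i&=B_iZ_iB_i^T &&(i=1,\ldots,\ell),\\
X_\ell&=\lambda e_2e_2^T,\qquad\lambda\geq0,
\end{aligned}
\end{equation}
where \(e_2=(0,1)^T\).  Thus \(Q(\Phi)\) is a rational polyhedral cone with an
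extended formulation of size \(2\ell+1\) in \(O(\ell)\) variables.

\begin{lem}[Cone of a folding map]\label{lem:fold}
Every folding map \(\Phi\) satisfies \(Q(\Phi)\subseteq\Sym^2_+\).  Moreover,
\(zz^T\in Q(\Phi)\) for every nonzero \(z\in\R^2\) with \(\Phi([z])=0\).
\end{lem}

\begin{proof}
In a solution of \eqref{eq:system}, we have \(X_\ell\succeq0\).  Suppose that
\(X_i\succeq0\).  Then \(Z_i\succeq0\), since \(B_i\) is nonsingular.  The
matrix \(A_iX_{i-1}A_i^T\) has the same diagonal as \(Z_i\) and a determinant at
least as large, so it is positive semidefinite.  Hence \(X_{i-1}\succeq0\), and
the first claim follows by induction.

For the second claim, set \(z_0:=z\), \(w_i:=|A_iz_{i-1}|\), and
\(z_i:=B_iw_i\).  Since \([z_\ell]=\Phi([z])=0\), the vector \(z_\ell\) is a
multiple of \(e_2\).  Therefore \(X_i:=z_iz_i^T\) and \(Z_i:=w_iw_i^T\) satisfy
\eqref{eq:system}.
\end{proof}

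We use three particular folds:
\[
\tau(x):=1-|2x-1|,
\qquad
\sigma(x):=\frac{1-|2x-1|}{1+|2x-1|},
\qquad
\iota(x):=\frac{1-\bigl|\frac{x-1}{x+1}\bigr|}{1+\bigl|\frac{x-1}{x+1}\bigr|}.
\]
On \([0,1]\), the first two are the tent map and the Farey map,
\[
\tau(x)=2\min\{x,1-x\},
\qquad
\sigma(x)=\frac{\min\{x,1-x\}}{\max\{x,1-x\}}.
\]
On \([0,\infty]\), we have \(\iota(x)=\min\{x,1/x\}\).  Consequently,
\begin{equation}\label{eq:normalize}
\iota\bigl(|[z]|\bigr)\in\Far(\Delta)
\qquad\text{for all }z\in\Z^2\setminus\{0\}\text{ with }\|z\|_\infty\leq\Delta.
\end{equation}
It therefore suffices to find a folding map that vanishes on \(\Far(\Delta)\).

\begin{ex}[The case \(\Delta=3\)]
The map \(\sigma\) sends \(1/3\) and \(2/3\) to \(1/2\), sends \(1/2\) to \(1\),
and sends \(0\) and \(1\) to \(0\).  Hence its third iterate vanishes on
\(\Far(3)\).  Together with the two folds in \eqref{eq:normalize}, this gives a
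subcone of \(\Sym^2_+\), with a formulation of size \(11\), that contains all
\(16\) rays spanned by \(zz^T\) with \(z\in\Z^2\setminus\{0\}\) and
\(\|z\|_\infty\leq3\).  Iterating \(\sigma\) is too slow in general, because
\(\sigma(1/q)=1/(q-1)\) for \(q\geq2\).
\end{ex}

\subsection{A deterministic folding map}

For an integer \(s\geq1\), define \(E_s\) as follows.  Replace \(x\) by
\(y:=1/x\); apply
\[
y\longmapsto c-|y-c|
\qquad\text{for }c=2^{s-1},2^{s-2},\ldots,2^{-1}\text{ in turn};
\]
and then apply \(y\mapsto|y|\) and \(\iota\).  The initial inversion is part of
the first fold, so \(E_s\) has length \(s+3\).

Represent a rational \(x\in[0,1]\) by integers \((p,q)\), not necessarily
coprime, with \(x=p/q\), \(0\leq p\leq q\), and \(q\geq1\).  Then \(E_s\) acts
on such pairs in one of three ways.
\begin{enumerate}
\item[(a)] If \(p=0\), then \(y=\infty\) until \(\iota\) returns \(0\).  We keep
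the pair \((0,q)\).
\item[(b)] If \(p>0\) and \(q\leq2^sp\), then the fold with parameter \(c\) maps
\([0,2c]\) into \([0,c]\).  It preserves \(y\) up to sign modulo \(1\), since
\(2c\in\Z\).  The output is \(\dist(q/p,\Z)\), represented by \((p',p)\) with
\(p'\leq p/2\).
\item[(c)] If \(p>0\) and \(q>2^sp\), then the first fold returns \(2^s-y<0\),
which the next \(s\) folds leave unchanged.  The output is represented by \(p\)
and \(q-2^sp\) in nondecreasing order.
\end{enumerate}
In no case does either entry of the pair increase.

Thus \(E_s\) completes a step of the Euclidean algorithm whenever the quotient
is at most \(2^s\).  The quotients depend on the input, whereas the folds must
be fixed in advance.  We schedule them by
\[
D_0:=E_1,
\qquad
D_{j+1}:=D_j\circ E_{2^{j+1}}\circ D_j,
\]
which follows the pattern of the half-gcd recursion \cite{schonhage}.

\begin{lem}[Fixed schedule for the Euclidean algorithm]\label{lem:euclid}
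The folding map \(D_j\) has length \((j+7)2^j-3\) and vanishes on
\(\Far(\Delta)\) whenever \(\log\Delta<2^j\).
\end{lem}

\begin{proof}
The lengths satisfy \(\ell_0=4\) and \(\ell_{j+1}=2\ell_j+2^{j+1}+3\), which
gives the formula.  We show by induction that \(D_j\) maps \((p,q)\) to a pair
whose first entry is at most \(q/2^{2^j}\).  For \(q\leq\Delta<2^{2^j}\), this
integer is zero.

For \(j=0\), the claim follows from monotonicity if \(p\leq q/2\), and from case
(b) otherwise.  Assume it for \(j\), and let \(K:=2^{2^j}\).  Let \((p_1,q_1)\),
\((p_2,q_2)\), and \((p_3,q_3)\) be the pairs after the three parts of
\(D_{j+1}\).  Then \(p_1\leq q/K\).  If \(p_1\leq q/K^2\), monotonicity gives
\(p_3\leq q/K^2\).  Otherwise \(q_1\leq q<K^2p_1\), so case (b) applies to the
middle part.  Hence \(q_2=p_1\leq q/K\), and \(p_3\leq q_2/K\leq q/K^2\).
\end{proof}

\subsection{A folding map of logarithmic length}

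To shorten the schedule, we use \(\gamma:=\sigma\circ\tau\).  For \(x\in[0,1]\),
\begin{equation}\label{eq:gamma}
\gamma(x)=\frac{u}{1-u}\in[0,1],
\qquad\text{where }u:=\dist(2x,\Z).
\end{equation}
On each of the intervals
\[
I_0:=[0,\tfrac14),\qquad I_1:=[\tfrac14,\tfrac12),\qquad
I_2:=[\tfrac12,\tfrac34),\qquad I_3:=[\tfrac34,1],
\]
the function \(u\) is affine with slope \(\pm2\).  Since \(u/(1-u)\) has
derivative at least one,
\begin{equation}\label{eq:expand}
|\gamma(x)-\gamma(x')|\geq2|x-x'|
\qquad\text{if }x,x'\text{ lie in the same }I_j.
\end{equation}
If \(\den(x)=q\), then \(u=p'/q\) for an integer \(p'\), and
\(\gamma(x)=p'/(q-p')\).  Therefore
\begin{equation}\label{eq:shrink}
\den(\gamma(x))\leq q(1-u)=\frac{\den(x)}{1+\gamma(x)}.
\end{equation}
The denominator thus falls by a constant factor whenever the orbit lands
outside \(I_0\).  The next lemma shows that few orbits do so only rarely.
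Superscripts on maps denote iteration.

\begin{lem}[Few slow orbits]\label{lem:slow}
Let \(h\geq1\) be an integer, and let \(t:=64h\).  There is a set
\(\mathcal E\subseteq[0,1]\), which is a union of at most \(2^{t/2}\) sets of
diameter at most \(2^{-t}\), such that
\[
\den(\gamma^t(x))\leq2^{-h}\den(x)
\qquad\text{for every rational }x\in[0,1]\setminus\mathcal E.
\]
\end{lem}

\begin{proof}
Assign to \(x\) the word \((j_0,\ldots,j_{t-1})\in\{0,1,2,3\}^t\) defined by
\(\gamma^i(x)\in I_{j_i}\).  By \eqref{eq:expand}, two points with the same word
are at distance at most \(2^{-t}\).  Let \(\mathcal E\) consist of the points
whose word has at most \(4h\) nonzero letters.  The number of such words is
\[
\sum_{k=0}^{4h}\binom tk3^k
\leq16^{4h}\sum_{k=0}^t\binom tk\Bigl(\frac3{16}\Bigr)^k
=2^{t/4}\Bigl(\frac{19}{16}\Bigr)^t
\leq2^{t/2},
\]
because \(19^4<2\cdot16^4\).

If \(x\notin\mathcal E\), then \(\gamma^i(x)\geq1/4\) for at least \(4h\) indices
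\(i\in\{1,\ldots,t-1\}\).  By \eqref{eq:shrink}, each of the corresponding steps
multiplies the denominator by at most \(4/5\), and no step increases it.  The
claim follows from \((4/5)^4<1/2\).
\end{proof}

To move a fraction out of \(\mathcal E\), we multiply it by a random integer.
For integers \(b\geq1\) and \(1\leq a\leq2^b\), define
\[
\mu_a(x):=\tau^b(ax/2^b).
\]
This is a folding map of length \(b\), with the scaling included in the first
fold.  Since \(\tau(y)=\dist(2y,2\Z)\) on \([0,1]\), induction gives
\(\tau^b(y)=\dist(2^by,2\Z)\) there.  Hence
\begin{equation}\label{eq:mu}
\mu_a(x)=\dist(ax,2\Z)\in[0,1]
\qquad\text{for }x\in[0,1].
\end{equation}
In particular, \(\mu_a\) does not increase denominators.

\begin{lem}[Halving the number of bits]\label{lem:halve}
Let \(b\) be a positive multiple of \(128\), and let \(a_1,\ldots,a_{80}\) be
independent and uniform in \(\{1,\ldots,2^b\}\).  The folding map
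\[
\Psi_b:=(\gamma^{b/2}\circ\mu_{a_{80}})\circ\cdots\circ
(\gamma^{b/2}\circ\mu_{a_1})
\]
has length \(160b\).  With probability at least \(1-2^{-b}\), it maps all of
\(\Far(2^b)\) into \(\Far(2^{b/2})\).
\end{lem}

\begin{proof}
Each of the \(80\) rounds \(\gamma^{b/2}\circ\mu_{a_i}\) has length \(2b\).
Write \(b=128h\) and \(t=64h\), and take \(\mathcal E\) from
Lemma~\ref{lem:slow}.

We first consider one round.  Let \(x=p/q\in[0,1]\) be in lowest terms, with
\(2^t<q\leq2^b\), and let \(a\) be uniform.  By \eqref{eq:mu}, \(\mu_a(x)\) is a
multiple of \(1/q\), and \(\mu_a(x)=j/q\) implies \(ap\equiv\pm j\pmod q\).
This confines \(a\) to two residue classes modulo \(q\), each with at most
\(\lceil2^b/q\rceil\leq2^{b+1}/q\) admissible members.  Hence every value
\(j/q\) has probability at most \(4/q\).  A set of diameter at most \(2^{-t}\)
contains at most \(q2^{-t}+1\leq2q2^{-t}\) such values.  Consequently,
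\begin{equation}\label{eq:oneround}
\Pr[\mu_a(x)\in\mathcal E]
\leq2^{t/2}\cdot2q2^{-t}\cdot\frac4q
=2^{3-32h}\leq2^{-29h}.
\end{equation}

Now fix \(x_0\in\Far(2^b)\), and let \(x_i\) be its image after \(i\) rounds.
The denominators of the \(x_i\) are nonincreasing.  Say that round \(i\)
\emph{fails} if
\[
\den(x_{i-1})>2^t
\qquad\text{and}\qquad
\den(x_i)>2^{-h}\den(x_{i-1}).
\]
By Lemma~\ref{lem:slow} and \eqref{eq:oneround}, round \(i\) fails with
probability at most \(2^{-29h}\), conditionally on any values of
\(a_1,\ldots,a_{i-1}\).

Suppose that \(\den(x_{80})>2^t\).  Then every round that does not fail divides
the denominator by at least \(2^h\).  Since \(b-t=64h\), there are at most
\(63\) such rounds, so at least \(17\) rounds fail.  Therefore
\[
\Pr[\den(x_{80})>2^t]
\leq\binom{80}{17}2^{-17\cdot29h}
\leq2^{80-493h}
\leq2^{-384h}=2^{-3b}.
\]
A union bound over the at most \(2^{2b}\) choices of \(x_0\) completes the proof.
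\end{proof}

\subsection{The cones and their size}

We now combine the folding maps with Lemma~\ref{lem:fold}.

\begin{thm}[Blocks of order two]\label{thm:two}
For every integer \(\Delta\geq4\), there is a polyhedral cone \(Q_\Delta\) such
that
\begin{equation}\label{eq:two}
\{zz^T:z\in\Z^2,\ \|z\|_\infty\leq\Delta\}\subseteq Q_\Delta\subseteq\Sym^2_+
\end{equation}
and \(Q_\Delta\) has an extended formulation with \(O(\log\Delta)\) variables
and constraints, whose coefficients are integers with \(O(\log\Delta)\) bits.
Moreover, the following can be done in time polynomial in \(\log\Delta\).
\begin{enumerate}
\item[(i)] A randomized algorithm outputs a formulation of this size for which
the right inclusion always holds and the left inclusion holds with probability
at least \(1-2^{-127}\).
\item[(ii)] A deterministic algorithm outputs a formulation with
\(O(\log\Delta\log\log\Delta)\) variables and constraints for which both
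inclusions hold.
\end{enumerate}
\end{thm}

\begin{proof}
Let \(b\) be the smallest power of two with \(b\geq\max\{128,\log\Delta\}\), and
define
\[
\Phi(x):=\bigl(D_7\circ\Psi_{128}\circ\cdots\circ\Psi_{b/2}\circ\Psi_b\circ\iota\bigr)(|x|),
\]
with one factor \(\Psi\) for each power of two from \(128\) to \(b\).  Its
length is at most \(320b+O(1)\), and the matrices of its folds have entries with
\(O(b)\) bits.  The conclusion of Lemma~\ref{lem:halve} holds for all factors
\(\Psi\) except with probability at most
\(2^{-128}+2^{-256}+\cdots\leq2^{-127}\).  When it does, these factors together
map \(\Far(\Delta)\) into \(\Far(2^{64})\), where \(D_7\) vanishes by
Lemma~\ref{lem:euclid}.  By \eqref{eq:normalize} and Lemma~\ref{lem:fold},
\(Q_\Delta:=Q(\Phi)\) then satisfies \eqref{eq:two}.  The right inclusion holds
for every choice of the multipliers.  This proves existence and (i).

For (ii), use \(\Phi(x):=D_j(\iota(|x|))\), where \(j\) is the smallest integer
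with \(2^j>\log\Delta\).
\end{proof}

We have not optimized the constants in (i), and the deterministic formulation
is the smaller one for values of \(\Delta\) met in practice.

Any convex cone satisfying \eqref{eq:two} also contains every integer matrix in
\(\Sym^2_+\) with entries at most \(\Delta\) in absolute value.  Indeed, for
\(c>0\),
\begin{equation}\label{eq:integerpsd}
\begin{pmatrix}a&b\\b&c\end{pmatrix}
=\frac1c\begin{pmatrix}b\\c\end{pmatrix}\begin{pmatrix}b\\c\end{pmatrix}^T
+\frac{ac-b^2}{c}\begin{pmatrix}1\\0\end{pmatrix}\begin{pmatrix}1\\0\end{pmatrix}^T,
\end{equation}
while \(c=0\) forces \(b=0\).

To pass to higher dimensions, we use the disaggregated form of the
second-order cone \cite{vdhl}, whose auxiliary variables can be chosen rational
at rational points.  Define
\[
Q^m_\Delta:=\Bigl\{(u,t)\in\R^m\times\R:\ \exists\,w\in\R^m,\quad
\sum_{i=1}^mw_i\leq t,\quad
\begin{pmatrix}w_i&u_i\\u_i&t\end{pmatrix}\in Q_\Delta\ \ (i=1,\ldots,m)\Bigr\}.
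\]

\begin{thm}[Second-order cones]\label{thm:soc}
For all integers \(m\geq1\) and \(\Delta\geq4\), the cone \(Q^m_\Delta\)
satisfies
\begin{equation}\label{eq:soc}
\Lor^{m+1}\cap\{-\Delta,\ldots,\Delta\}^{m+1}\subseteq Q^m_\Delta\subseteq\Lor^{m+1}
\end{equation}
and has an extended formulation of size \(O(m\log\Delta)\).  With the
deterministic choice of \(Q_\Delta\), the size is
\(O(m\log\Delta\log\log\Delta)\).  Conversely, if \(m\geq2\) and
\(\Delta\geq m^2\), then every extended formulation of a polyhedral cone
satisfying both inclusions has size at least \(\frac{m-1}{4}\log\Delta\).
\end{thm}

\begin{proof}
If \((u,t)\in Q^m_\Delta\), then \(t\geq0\) and \(u_i^2\leq w_it\) for all
\(i\), because \(Q_\Delta\subseteq\Sym^2_+\).  Summing gives
\(\|u\|^2\leq t^2\).  Next, let \((u,t)\neq0\) belong to the left side of
\eqref{eq:soc}.  Then \(t>0\), and \(w_i:=u_i^2/t\) satisfies
\(\sum_iw_i\leq t\) and
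\[
\begin{pmatrix}w_i&u_i\\u_i&t\end{pmatrix}
=\frac1t\begin{pmatrix}u_i\\t\end{pmatrix}\begin{pmatrix}u_i\\t\end{pmatrix}^T
\in Q_\Delta.
\]
This proves \eqref{eq:soc}.  The upper bounds on the size follow from
Theorem~\ref{thm:two}.

For the lower bound, consider the integer points
\[
\bigl(2y,\ \|y\|^2-1,\ \|y\|^2+1\bigr),
\qquad
y\in\bigl\{0,1,\ldots,\lfloor\sqrt{\Delta/m}\rfloor\bigr\}^{m-1}.
\]
They lie on the boundary of \(\Lor^{m+1}\), and their last entry is at most
\((m-1)\Delta/m+1\leq\Delta\).  No two are proportional, since their last two
entries always differ by two.  Each spans an extreme ray of \(\Lor^{m+1}\), and
hence of every subcone containing it.  A cone satisfying both inclusions
therefore has at least \((\Delta/m)^{(m-1)/2}\geq\Delta^{(m-1)/4}\) extreme
rays.  A formulation of size \(r\) allows at most \(2^r\).
\end{proof}

\section{Polyhedral relaxations of integer second-order cone programs}
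\label{sec:programs}

We first substitute the cones of Section~\ref{sec:cones} into conic
formulations.  We then show that the preserved points cannot be allowed to have
arbitrary square roots as coordinates.

\subsection{Comparison with the conic relaxation}

Let \(U\geq2\) be an integer, and consider
\begin{equation}\label{eq:C}
C:=\{x\in\R^n:\|x\|_\infty\leq U,\quad
\|A_ix+b_i\|\leq c_i^Tx+d_i\ \ (i=1,\ldots,s)\},
\end{equation}
where all data are integers of absolute value at most \(U\).  Rational data
reduce to this case by clearing denominators, and linear inequalities
correspond to \(A_i=0\) and \(b_i=0\).  Let \(A_i\) have \(m_i\geq1\) rows, and
set \(m:=\sum_im_i\).  Define
\[
C_U:=\{x\in C:qx\in\Z^n\text{ for some }q\in\{1,\ldots,U\}\}.
\]

\begin{cor}[LP relaxation inside the conic relaxation]\label{cor:socp}
There is a rational polytope \(\Omega\), with an extended formulation of size
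\(O(n+m\log(nU))\), such that
\[
C\cap\Z^n\subseteq C_U\subseteq\Omega\subseteq C.
\]
An extended formulation of a polytope satisfying these inclusions can be
computed deterministically in time polynomial in \(n\), \(m\), and \(\log U\).
\end{cor}

\begin{proof}
Let \(\Delta:=2nU^3\), and obtain \(\Omega\) by replacing the \(i\)th conic
constraint in \eqref{eq:C} with
\[
(A_ix+b_i,\ c_i^Tx+d_i)\in Q^{m_i}_\Delta.
\]
Then \(\Omega\subseteq C\).  If \(x\in C\) and \(qx\in\Z^n\) with
\(1\leq q\leq U\), then \(q(A_ix+b_i,\,c_i^Tx+d_i)\) is an integer point of
\(\Lor^{m_i+1}\) whose last entry is at most \(U(nU^2+U)\leq\Delta\).  By
Theorem~\ref{thm:soc}, it lies in the cone \(Q^{m_i}_\Delta\), so
\(x\in\Omega\).  The last claim follows from Theorem~\ref{thm:two}(ii).
\end{proof}

Thus, for every objective, the LP bound is valid for the integer program and at
least as strong as the conic bound.  The comparison persists when the same cuts
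or branching constraints are added to both relaxations.  Moreover, if a linear
function attains its minimum over \(C\) at a point of \(C_U\), then every
minimizer over \(\Omega\) is an exact minimizer over \(C\).  None of these
statements requires Slater's condition.

The same substitution applies to conic formulations with auxiliary variables,
provided that these variables take rational values of bounded size at the
points to be preserved.

\begin{cor}[From conic to linear extended formulations]\label{cor:lift}
Let \(\Delta\geq4\), and let \(T=\pi(L\cap(\Sym^2_+)^s)\) be a polytope, where
\(L\) is an affine subspace and \(\pi\) is linear.  Suppose that every vertex of
\(T\) has a preimage in \(L\cap(\Sym^2_+)^s\) each of whose blocks is a
positive multiple of an integer matrix with entries at most \(\Delta\) in
absolute value.  Then \(T\) has an extended formulation of size
\(O(s\log\Delta)\).
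\end{cor}

\begin{proof}
The convex set \(\pi(L\cap(Q_\Delta)^s)\) is contained in \(T\).  By
\eqref{eq:integerpsd}, it contains every vertex of \(T\), so it equals \(T\).
\end{proof}

\subsection{The role of rationality}

A continuous variable \(t\geq\|u\|\) can equal an irrational number at an
integer point \(u\).  The next result shows that such boundary points cannot all
be preserved by a small LP.  The proof adapts the dimension argument of Shoup
and Smolensky \cite{shoup}; a related count of parameters is used for generic
polygons in \cite{frt}.

\begin{prop}[Irrational boundary points]\label{prop:irrational}
There is a constant \(c>0\) such that the following holds for all sufficiently
large \(\Delta\).  If a polyhedron \(Q\subseteq\Lor^3\) contains
\((p,q,\sqrt{p^2+q^2})\) for all \(p,q\in\{0,\ldots,\Delta\}\), then every
extended formulation of \(Q\) has size at least \(c\Delta/\log\Delta\).
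\end{prop}

\begin{proof}
Take a formulation of size \(r-1\).  Homogenizing it gives a homogeneous
formulation of size \(r\) for the closed conic hull
\(\widehat Q\subseteq\Lor^3\) of \(Q\).  Since \(\Lor^3\) contains no line, the
projection vanishes on every solution whose \(r\) slacks are all zero.  It is
therefore a linear function of the slacks, and
\[
\widehat Q=\{Mw:w\in\R^r,\ w\geq0,\ Nw=0\}
\]
for some \(M\in\R^{3\times r}\) and \(N\in\R^{r\times r}\).  Let \(\theta\) list
the \(r^2+3r\) entries of \(M\) and \(N\).

Every extreme ray of \(\widehat Q\) is the image of an extreme ray of
\(\{w\geq0:Nw=0\}\).  By Cramer's rule, the latter is spanned by a vector whose
nonzero entries are, up to sign, minors of \(N\) of order less than \(r\).
Hence every extreme ray of \(\widehat Q\) is spanned by a vector whose entries
are values at \(\theta\) of integer polynomials of degree at most \(r\).

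Let \(\rho_1,\ldots,\rho_k\) be the primes up to \(\Delta^2\) that are congruent
to \(1\) modulo \(4\).  By the prime number theorem for arithmetic progressions,
\(k=\Theta(\Delta^2/\log\Delta)\).  By Fermat's two-square theorem,
\(\rho_i=p_i^2+q_i^2\) with \(1\leq p_i,q_i\leq\Delta\).  The point
\((p_i,q_i,\sqrt{\rho_i})\) spans an extreme ray of \(\Lor^3\), and hence of
\(\widehat Q\).  Thus
\[
\frac{\sqrt{\rho_i}}{p_i}=\frac{f_i(\theta)}{g_i(\theta)},
\qquad g_i(\theta)\neq0,
\]
for integer polynomials \(f_i,g_i\) of degree at most \(r\).  For every
\(S\subseteq\{1,\ldots,k\}\), it follows that
\begin{equation}\label{eq:products}
\prod_{i=1}^kg_i(\theta)\cdot\prod_{i\in S}\frac{\sqrt{\rho_i}}{p_i}
=\prod_{i\in S}f_i(\theta)\prod_{i\notin S}g_i(\theta).
\end{equation}
Square roots of distinct squarefree positive integers are linearly independent
over \(\mathbb Q\) \cite{besicovitch}, so the \(2^k\) left sides of
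\eqref{eq:products} are linearly independent over \(\mathbb Q\).  The right
sides lie in the rational span of the monomials in \(\theta\) of degree at most
\(rk\).  Consequently,
\[
2^k\leq(rk+1)^{r^2+3r}.
\]
If \(r>\Delta\), there is nothing to prove.  Otherwise
\(\log(rk+1)=O(\log\Delta)\), and this inequality shows that \(r^2\) is at least
a constant multiple of \(\Delta^2/\log^2\Delta\).
\end{proof}

For even \(n\), let \(p(x)\) and \(q(x)\) be the linear functions that read the
two halves of \(x\in\{0,1\}^n\) as binary expansions.  Consider the mixed-binary
set
\[
\{(x,t)\in\{0,1\}^n\times\R:\|(p(x),q(x))\|\leq t\}.
\]
Proposition~\ref{prop:irrational}, with \(\Delta=2^{n/2}-1\), applies to the
image under \((x,t)\mapsto(p(x),q(x),t)\) of any polyhedron between this set and
its conic relaxation.  Every formulation of such a polyhedron therefore has size
at least a constant multiple of \(2^{n/2}/n\).  If \(t\) is instead an integer
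bounded by \(2^n\), Corollary~\ref{cor:socp} gives size \(O(n)\).

\section{Face identification in arbitrary rational coordinates}
\label{sec:faces}

We return to the setting of Section~\ref{sec:pfr}.  Assume that \(L\) is given
by rational equations and that the blocks \(G_1,\ldots,G_s\) are rational.
Scaling a block does not change the cone \(\mathcal K\) in \eqref{eq:K}, so we
take the blocks to be integer matrices.  Let \(\Delta\) be the maximum of \(4\)
and the \(\ell_1\)-norms of their columns, and define the polyhedron
\[
\Omega:=\{Y\in L:G_i^TYG_i\in Q_\Delta,\ i=1,\ldots,s\}.
\]
It has an extended formulation of size \(O(s\log\Delta)\), or
\(O(s\log\Delta\log\log\Delta)\) with the deterministic choice of \(Q_\Delta\).
For \(x\in P\), the vector \(G_i^Tv(x)\) is integral with entries at most
\(\Delta\) in absolute value.  Hence \(\Plift\subseteq\Omega\).  Choose
\(Y^\circ\in\ri(\Omega)\), and define
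\[
\mathcal N:=\sum_{i=1}^sG_i\ker(G_i^TY^\circ G_i),
\qquad
F_{\mathrm{lp}}:=\{Y\in\Sym^{n+1}_+:\range(Y)\subseteq\mathcal N^\perp\}.
\]
The next theorem compares this face with those available to partial FR with the
same blocks.

\begin{thm}[Comparison for rational blocks of order two]\label{thm:face}
For every \(W\in L^\perp\cap\mathcal K\),
\[
\Plift\subseteq F_{\mathrm{lp}}\subseteq F_W.
\]
With the deterministic choice of \(Q_\Delta\), a rational point \(Y^\circ\) and
a rational basis of \(\mathcal N^\perp\) can be computed by linear programming
in time polynomial in the encoding lengths of \(L\) and \(G_1,\ldots,G_s\).
\end{thm}

\begin{proof}
Let \(x\in P\) and \(v:=v(x)\).  Since \(vv^T\in\Omega\) and
\(Y^\circ\in\ri(\Omega)\), there exist \(Y'\in\Omega\) and \(0<\lambda<1\) with
\(Y^\circ=\lambda vv^T+(1-\lambda)Y'\).  For \(g\in\ker(G_i^TY^\circ G_i)\),
\[
0=\lambda(v^TG_ig)^2+(1-\lambda)\,g^TG_i^TY'G_ig.
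\]
Both terms are nonnegative, because \(Q_\Delta\subseteq\Sym^2_+\).  Thus
\(v^TG_ig=0\).  Hence \(v\in\mathcal N^\perp\), which proves the first inclusion.

Write \(W=\sum_iG_iZ_iG_i^T\) with \(Z_i\succeq0\).  Since \(Y^\circ\in L\),
\[
0=\langle W,Y^\circ\rangle=\sum_{i=1}^s\langle Z_i,G_i^TY^\circ G_i\rangle.
\]
Each summand pairs two positive semidefinite matrices and must therefore
vanish.  Thus \(\range(Z_i)\subseteq\ker(G_i^TY^\circ G_i)\) for every \(i\).
It follows that \(\range(W)\subseteq\mathcal N\), or equivalently
\(\mathcal N^\perp\subseteq\ker(W)\).  This proves the second inclusion.

To compute \(Y^\circ\), solve one LP for each inequality in the extended
formulation of \(\Omega\), maximizing the minimum of its slack and \(1\).  The
average of the optimal solutions satisfies strictly every inequality that is not
an implicit equation.  It lies in the relative interior of the lifted
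polyhedron, so its projection lies in \(\ri(\Omega)\).  These LPs have
polynomial encoding length.  They, and the linear algebra defining
\(\mathcal N^\perp\), can be carried out exactly in polynomial time
\cite{schrijver}.
\end{proof}

The exposing matrix \(W\) in Theorem~\ref{thm:face} may be irrational.  The
theorem also covers a step of partial FR taken after substituting \(Y=VRV^T\).
Let \(V\in\mathbb Q^{(n+1)\times d}\), \(d\geq2\), have full column rank, and
suppose that \(v(x)\in\range(V)\) for all \(x\in P\).  The reduced affine
subspace is \(L_V:=\{R\in\Sym^d:VRV^T\in L\}\).

\begin{cor}[Factor-width-two comparison after a change of basis]\label{cor:basis}
In time polynomial in the encoding lengths of \(L\) and \(V\), linear
programming identifies a face \(F\) of \(\Sym^{n+1}_+\) such that
\[
\Plift\subseteq F\subseteq\{VRV^T:R\succeq0,\ \langle W,R\rangle=0\}
\qquad\text{for every }W\in L_V^\perp\cap\FW_2^d.
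\]
\end{cor}

\begin{proof}
Let \(B:=V(V^TV)^{-1}\), so that \(B^TV=I\).  Apply Theorem~\ref{thm:face} to the
affine subspace \(L':=VL_VV^T\), which contains \(\Plift\), with one block for
each pair of columns of \(B\).  Let
\(F:=\{Y\in F_{\mathrm{lp}}:\range(Y)\subseteq\range(V)\}\).  This face contains
\(\Plift\).  If \(W\in L_V^\perp\cap\FW_2^d\), then \(W':=BWB^T\) lies in
\(\mathcal K\) and satisfies \(\langle W',VRV^T\rangle=\langle W,R\rangle\) for
all \(R\in\Sym^d\).  Hence \(W'\in(L')^\perp\), and \(F\subseteq F_{W'}\).
Every \(Y\in F\) has the form \(VRV^T\) with \(R\succeq0\), and then
\(\langle W,R\rangle=\langle W',Y\rangle=0\).
\end{proof}

Corollary~\ref{cor:basis} can be applied at every step of an iteration, with any
rational basis of the current face.  Its time bound concerns one step; we do not
bound the growth of the bases over many steps.

\begin{ex}[A dense block not captured by local constraints]
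Let \(n\geq4\) be even, let \(P\) consist of the binary vectors with \(n/2\)
ones, and let \(u:=(-n/2,1,\ldots,1)^T\).  Index the matrices by
\(0,\ldots,n\), and define
\[
L:=\{Y\in\Sym^{n+1}:Y_{00}=1,\quad Y_{ii}=Y_{0i}\ (i=1,\ldots,n),\quad u^TYu=0\}.
\]
Take the single block \(G\) with columns \((1,0,\ldots,0)^T\) and
\((0,1,\ldots,1)^T\).  Then \(uu^T\in L^\perp\cap\mathcal K\), and the vectors
\(v(x)\), \(x\in P\), span \(u^\perp\).  Theorem~\ref{thm:face} therefore gives
\(\mathcal N^\perp=u^\perp\).  Thus \(O(\log n)\) inequalities identify the
smallest face containing \(\Plift\).

For comparison, the construction in \cite{hsx} uses moments \(y_I\), indexed by
the sets \(I\subseteq\{1,\ldots,n\}\) with \(|I|\leq k\).  It requires their
restriction to every \(k\) variables to come from a nonnegative measure, and
their first-order moment matrix \(M_1(y)\) to lie in \(L\).  Its face is
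determined by the span of the first columns of these matrices.  Let
\(2\leq k\leq n-2\).  The moments of the uniform distribution on \(\{0,1\}^n\)
satisfy all local inequalities strictly and give \(u^TM_1(y)u=n/4\).  Next, let
\(y_I\) be the probability that \(|I|\) specified entries equal one in a uniform
binary vector of length \(n-2\) with \((n-2)/2\) ones.  These moments also
satisfy the local inequalities, and
\[
u^TM_1(y)u=\frac n4-\frac{n(n-1)}{4(n-3)}<0.
\]
A convex combination of the two has \(M_1(y)\in L\) and satisfies every local
inequality strictly.  Its first moments can be perturbed in any direction while
\(y_{\{1,2\}}\) is adjusted to keep \(u^TM_1(y)u=0\).  Hence the local
construction returns the whole cone \(\Sym^{n+1}_+\) for every
\(2\leq k\leq n-2\).
\end{ex}

\section{Conclusion}

We constructed a polyhedral subcone of \(\Lor^{m+1}\) that contains all of its
integer points with entries at most \(\Delta\).  Its extended formulation has
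size \(O(m\log\Delta)\), which is optimal up to a constant factor for \(m\geq2\)
and \(\Delta\geq m^2\).  Bounded pure integer SOCPs with rational data therefore
have polynomial-size LP relaxations that are at least as tight as their conic
relaxations.  With one continuous variable, exponential size can be necessary.

Since both inclusions are exact, the construction also applies to faces.  For
binary programs, LP matches a step of factor-width-two partial facial reduction
in any rational basis and preserves every feasible binary lift.  We leave open
whether a formulation of the optimal size can be constructed deterministically
in polynomial time.

\end{document}
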